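\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Audit}{\textsc{Audit}}
\newcommand{\Settle}{\textsc{Settle}}

\title{Nearly Dominant Strategies without Prices or Privacy:\\
Repeated Allocation with Known Independent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated allocation without prices. Each of $n$ clients reports bounded, random private values in each of $T$ rounds, and may answer the others' past reports with threats or rewards. For securities lending, Diana, Kearns, Neel and Roth showed that differential privacy makes truthful reporting approximately dominant when the market is large relative to the horizon. We show that neither privacy nor a large market is needed if values are drawn independently across clients and rounds from known distributions. Any rule that is dominant-strategy truthful with money can be run without money, with high probability in all but $O(\sqrt{T\log(T/\eps)})$ rounds, so that lying raises a client's expected \emph{total} utility by at most $\eps$, whatever the others do. With finitely many types, no other rules can be approximated, and it suffices that clients avoid dominated strategies. We then determine the cost of dominance. With public reports, positive densities on convex type sets, and a nondegeneracy condition on the efficient rule, the least possible welfare loss is $(\sigma+o(1))\sqrt{2T\ln(1/\eps)}$ whenever $\ln T\ll\ln(1/\eps)\ll T$, for an explicit constant $\sigma$. Finally, for type sets without isolated points, we characterize the long-run payoffs of mechanisms that are exactly truthful after every history.
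\end{abstract}

\section{Introduction}

This work concerns a \emph{lender} who rations a scarce good among the same \emph{clients} day after day. The clients know how much they need the good, the lender does not, and prices cannot be used to find out. The lender would like an efficient mechanism in which each client can report truthfully without having to predict what the others will do.

Our starting point is the study of securities lending by Diana, Kearns, Neel and Roth~\cite{DKNR}. They point out that repetition is an obstacle to dominant strategies. Suppose my rival plans to withdraw for good if I ask for nothing today, and to compete every day otherwise. Then I should lie today, even if each day's rule is truthful on its own, and my gain grows linearly with the horizon. Their remedy is joint differential privacy: a rival who learns almost nothing about my reports cannot react to them. This gives approximate dominance for most clients, provided the number of clients grows polynomially with the horizon.

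Two questions remain. Can threats be disarmed when the clients are few and see everything that has happened? And can this be done for general values, where the efficient rule is not truthful even for a single day? The second question already arises in securities lending. If a client has only a private forecast of her demand, and the lender serves the clients most likely to use the shares, then she gains by exaggerating.

We answer both questions in the standard stochastic model of repeated allocation. There are finitely many outcomes, and each client's preferences are random, independent across clients and rounds, and drawn from a known distribution. The mechanism sees only the reports, which become public after each round. Instead of hiding a client from her rivals, we insure her against them. Her expected utility is capped at a level that truthful reporting almost exactly attains, so her rivals have almost nothing to offer or withhold. Our results are as follows.
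\begin{itemize}
\item Every rule that is dominant-strategy truthful with money can be run without money, with high probability in all but $O(\sqrt{T\log(T/\eps)})$ of the $T$ rounds. Against any adaptive behavior of the others, lying gains at most $\eps$ in expected total utility (Theorem~\ref{thm:main}). Giving up any fixed fraction of the rounds thus makes the gain exponentially small in $T$. The result covers combinatorial allocation, public goods and voting. With finitely many types, no other rule can be approximated even with $\eps=o(T)$ (Theorem~\ref{thm:converse}).
\item With finitely many types, distinct as preferences over lotteries, no approximate solution concept is needed. Clients who merely avoid weakly dominated strategies are, with high probability, truthful in every round but the last $\tilde O(\sqrt T)$ (Theorem~\ref{thm:undom}).
\item We find the optimal tradeoff between welfare and dominance, including its constant. Suppose types have positive densities on convex sets, and the efficient rule maximizes no unequally weighted welfare. For $\ln T\ll\ln(1/\eps)\ll T$, the least loss of any mechanism is $(\sigma+o(1))\sqrt{2T\ln(1/\eps)}$. Here $\sigma$ measures how far the optimal welfare is from a sum of functions of single clients (Theorem~\ref{thm:sharp}).
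\item For type sets without isolated points, we characterize the long-run payoffs of mechanisms in which truthfulness is exactly dominant after every history. In securities lending these include the payoffs of every online allocation rule (Theorem~\ref{thm:exact}).
\end{itemize}

\subsection{Related Work}

Privacy was introduced as a tool for truthfulness in~\cite{MT}, and~\cite{DKNR} applied it to threats. The mechanism of~\cite{DKNR} is private and does not need the distributions. Ours needs the distributions and is not private. In return it handles general values and any number of clients, and its guarantee covers every client.

That repetition can stand in for money \emph{in Bayesian equilibrium} is well known. Jackson and Sonnenschein~\cite{JS} link decisions by quotas, and Ball and Kattwinkel~\cite{BK} relate the power of quotas to that of transfers. Gorokh, Banerjee and Iyer~\cite{GBI} give a black-box reduction to artificial currency with approximate Bayesian incentives. Exact equilibria are constructed in~\cite{BGS,BJ}. For one good and densities bounded above and below, Blanchard and Jaillet~\cite{BJ} obtain a total loss polylogarithmic in $T$. Miller~\cite{Mil} showed that exact ex post incentive constraints at every history can preclude efficiency in repeated games, which is a precedent for the case $\eps=0$ of our lower bound.

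The closest work gives a truthful client a \emph{lower} bound on her utility against arbitrary rivals. Escobar and Toikka~\cite{ET} test each client's reports conditionally on the others' reports, and replace those that fail. The transfer-free guaranteed utility mechanism of Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{CLRT}, as described and extended in~\cite{Cso}, keeps an account of each client's effect on each other client and excludes those who exceed a budget. Lin et al.~\cite{LOFBT} use a sampled form of such accounts. Our audit is an adaptation of these ideas. A lower bound does not give dominance, however: when violators are excluded, my rivals can reward my lie by getting themselves excluded. The slack in these guarantees also grows with $T$. We need upper and lower bounds that agree to within less than the value of a single lie, which we get by auditing a different quantity and settling it exactly.

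Three further ingredients are borrowed. Charging a client her expected surplus is a standard device in dynamic auctions; see~\cite{MPTZ}. Mixing in a strictly truthful rule to overcome a small incentive error follows~\cite{NST}. Our last characterization has the half-space form of Fudenberg and Levine~\cite{FL}, and its proof uses Blackwell's approachability argument~\cite{Bla}.

\section{Model}
\subsection{Definitions}

\paragraph{Basic Model:}
There are $n\ge2$ clients and a finite set $\mathcal O$ of outcomes. A \emph{type} of client $i$ is a vector $\theta_i$ in a Borel set $\Theta_i\subseteq[0,1]^{\mathcal O}$. Her value for a lottery $x$ over $\mathcal O$ is $\theta_i\cdot x$. In round $t=1,\dots,T$ she privately draws $\theta_{it}\sim D_i$, independently of everything else. The lender knows $D=\prod_iD_i$. The clients simultaneously submit reports $r_{it}\in\Theta_i$. A \emph{mechanism} then chooses an outcome $a_t$ from the reports so far and its own coins, and $r_t$ and $a_t$ become public. There are no payments. All maps are measurable. For a function $g$ of a type profile, $\E g$ and $\|g\|$ are its mean and $L^2$ norm under $D$, and $\E_ig$ averages over coordinate $i$ only.

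We assume throughout that each client has private information. That is, there are outcomes $o_i,o_i'$ such that $\Delta_i(\theta_i)=\theta_i(o_i)-\theta_i(o'_i)$ is not almost surely constant. Put
\[
\gamma_i=\tfrac12\E|\Delta_i-\E\Delta_i|,\qquad \gamma=\min_i\gamma_i>0 .
\]
In asymptotic statements the environment is fixed and $T\to\infty$.

\paragraph{Truthfulness:}
A \emph{strategy} $L_i$ chooses each report from the public history, the client's own types so far, and a random seed. Her utility is $v_i(L)=\E\sum_t\theta_{it}(a_t)$, a total and not an average. The truthful strategy is $L_i^*$.

\begin{definition}
A mechanism is \emph{$\eps$-truthful} if $v_i(L_i,L_{-i})\le v_i(L_i^*,L_{-i})+\eps$ for all $i$, $L_i$ and $L_{-i}$.
\end{definition}

The clients may share the seed. This does not change the definition, as one sees by conditioning on the seed.

\paragraph{Rules and Welfare:}
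A \emph{rule} $f$ maps one profile of reports to a lottery. It is \emph{implementable with money} if there are payments $\pi_i$ such that
\begin{equation}\label{eq:ic}
\theta_i\cdot f(\theta_i,r_{-i})-\pi_i(\theta_i,r_{-i})\ \ge\ \theta_i\cdot f(r)-\pi_i(r)\qquad\text{for all }i,\theta_i,r .
\end{equation}
By the VCG construction, this holds for any rule maximizing $\sum_i\lambda_i\theta_i(a)$ with positive weights $\lambda_i$. Let $w_i(f)=\E[\theta_i\cdot f(\theta)]$ and $\SW(f)=\sum_iw_i(f)$. Let $W(\theta)=\max_a\sum_i\theta_i(a)$ and $\OPT=\E W$. A rule is \emph{efficient} if it attains $W$ at every profile. The \emph{loss} of a mechanism is $T\cdot\OPT-\sum_iv_i(L^*)$, and $\Loss(T,\eps)$ is the infimum of the loss over $\eps$-truthful mechanisms.

\paragraph{Securities Lending:}
Here an outcome gives $s_i$ shares to client $i$, with $\sum_is_i\le V$. Her private information is a forecast, that is, a distribution for her demand $X\in\{0,\dots,U\}$. She values $s$ shares at $\theta_i(s)=\E\min(s,X)/U$. Welfare is proportional to expected usage, and the greedy rule of~\cite{DKNR} is efficient.

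\section{A Truthful Allocation Mechanism (Without Prices)}\label{sec:mech}
\subsection{Meters, Audits and Settlement}

To cap a client's utility, the lender needs a way to measure it that she cannot fool.

\begin{definition}
A \emph{meter} for $f$ is a payment rule $p$ satisfying \eqref{eq:ic} whose net utilities $u_i(r)=r_i\cdot f(r)-p_i(r)$ satisfy $\E_iu_i=0$ for every $i$ and every $r_{-i}$. We then call $(f,p)$ a \emph{metered rule}.
\end{definition}

\begin{lemma}\label{lem:meter}
Every rule implementable with money has a meter. Every meter satisfies $0\le p_i\le2$ and $\E p_i=w_i(f)$.
\end{lemma}

Nobody pays $p_i$. Its role is that, whatever the others do, a client's expected value is at most her expected meter reading, with equality if she is truthful. It therefore suffices to make her total reading, plus a final compensation, the same on every path of play. We do this in two stages.

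The first stage keeps the readings near their means. For a function $g$ of the reports, let
\[
\delta_jg(r)=\E\, g(r_1,\dots,r_j,\theta_{j+1},\dots,\theta_n)-\E\, g(r_1,\dots,r_{j-1},\theta_{j},\dots,\theta_n)
\]
be the part of $g-\E g$ attributed to client $j$. For a set $I$ of \emph{active} clients, let $g^I(r)=\E\, g(r_I,\theta_{-I})$. Thus the reports of the other, \emph{suspended}, clients are replaced by fresh draws.

\begin{algorithm}[h]
\caption{\Audit}
\begin{algorithmic}[1]
\State \textbf{Input:} metered rule $(f,p)$, finite family $\mathcal G\supseteq\{p_1,\dots,p_n\}$ of functions into $[0,2]$, length $m$, threshold $B$
\State $I\gets[n]$, and $Z_{j,g}\gets0$ for all $j\in[n]$, $g\in\mathcal G$ \Comment{the scores of client $j$}
\For{$t=1,\dots,m$}
\State Collect $r_t$ and draw the outcome from $f^I(r_t)$
\State $Z_{j,g}\gets Z_{j,g}+(\delta_jg)^I(r_t)$ for all $j,g$
\State Remove from $I$ every $j$ with $|Z_{j,g}|>B$ for some $g$
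\EndFor
\end{algorithmic}
\end{algorithm}

The second stage pays each client a prescribed amount of expected utility. It lets her choose the order in which two fixed outcomes occur. This choice is valuable to her, and in expectation it is worth exactly nothing to anyone else.

\begin{algorithm}[h]
\caption{\Settle}
\begin{algorithmic}[1]
\State \textbf{Input:} a number $N$ of pairs of rounds, amounts $y_i\in[0,\gamma N/n]$
\For{each pair of rounds}
\State Collect the first round's reports $r$, then pick a client $i$ uniformly at random
\State With probability $ny_i/(\gamma_iN)$: use the outcomes $(o_i,o_i')$ if $\Delta_i(r_i)\ge\E\Delta_i$, and $(o_i',o_i)$ if not
\State Otherwise: use $o_i$ and $o_i'$ in uniformly random order
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Dominant-Strategy Truthfulness}

Given a metered rule $(f,p)$ and $\eps\in(0,1]$, set
\[
B_0=\sqrt{2T\ln(4nT/\eps)},\qquad B=2B_0+2,\qquad N=\lceil 2n^2(B+2)/\gamma\rceil .
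\]
The \emph{Metered Mechanism} runs \Audit{} with $\mathcal G=\{p_1,\dots,p_n\}$ for $m=T-2N$ rounds. It then runs \Settle{} with $y_i=n(B+2)-\sum_jZ_{j,p_i}$. Note that $N=O(n^2\gamma^{-1}\sqrt{T\log(nT/\eps)})$.

\begin{theorem}\label{thm:main}
Let $f$ be implementable with money, $\eps\in(0,1]$ and $T>2N$. There are constants $G_i\ge(T-2N)w_i(f)+\eps$ such that, in the Metered Mechanism,
\[
v_i(L_i,L_{-i})\le G_i\quad\text{and}\quad v_i(L_i^*,L_{-i})\ge G_i-\eps\qquad\text{for all }i,L_i,L_{-i}.
\]
In particular the mechanism is $\eps$-truthful. Under truthful play, with probability at least $1-\eps$, each of the first $T-2N$ outcomes is drawn from $f(\theta_t)$.
\end{theorem}

With finitely many types, repetition gives exactly the power of money.

\begin{theorem}\label{thm:converse}
Let each $\Theta_i$ be finite and each $D_i$ have full support. A rule $f$ is implementable with money if and only if there are $o(T)$-truthful mechanisms such that, under truthful play,
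$\frac1T\sum_t\Pr[\theta_t=\theta,\ a_t=a]\to D(\theta)f(\theta)(a)$ for all $\theta$ and $a$.
\end{theorem}

The error $\eps$ can be made smaller than the cost of one lie. This gives a prediction that needs no assumption about the clients' beliefs concerning one another's strategies, and no tolerance for small losses.

\begin{theorem}[Undominated Strategies]\label{thm:undom}
Let each $\Theta_i$ be finite, with no two types of a client differing by a constant vector. Let $f$ be implementable with money and $\beta\in(0,1)$. There is a mechanism such that, under every profile of strategies that are not weakly dominated, the following holds with probability at least $1-\beta$. In all but the last $O(\sqrt{T\log(T/\beta)})$ rounds, every report is truthful and the outcome is drawn from a lottery within total variation distance $1/T$ of $f(\theta_t)$.
\end{theorem}

The game is finite, so undominated strategies exist.

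\section{The Optimal Welfare Loss}\label{sec:sharp}

We now ask how much welfare must be given up. Write the Hoeffding decomposition of the optimal welfare as
\[
W=\sum_{S\subseteq[n]}W_S,\qquad W_S=\prod_{i\in S}(\mathrm{Id}-\E_i)\prod_{i\notin S}\E_i\;W .
\]
The components are bounded and orthogonal. Define $\sigma\ge0$ by
\begin{equation}\label{eq:sigma}
\sigma^2=\inf_{c}\ \sum_{|S|\ge2}\frac{(|S|-1)^2\,\|W_S\|^2}{\sum_{i\in S}c_i},
\end{equation}
where $c$ ranges over positive probability vectors on $[n]$. Thus $\sigma>0$ unless $W$ is almost surely a sum of functions of single clients. We use two conditions.
\begin{description}
\item[(A1)] Each $\Theta_i$ is convex, and $D_i$ has a positive density on $\Theta_i$ with respect to Lebesgue measure on its affine hull.
\item[(A2)] There is an efficient rule $f^*$ that, for every nonconstant $\lambda\in(0,\infty)^n$, fails with positive probability to maximize $\sum_i\lambda_i\theta_i(a)$.
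\end{description}
Both hold in securities lending when $U=1$, $1\le V<n$, and the probabilities of use have positive densities on $[0,1]$. To check (A2), let $\lambda_i>\lambda_j$. With positive probability $j$ has the $V$-th highest value and $i$ comes next, so closely that giving her $j$'s share raises the weighted welfare.

\begin{theorem}[The Cost of Dominance]\label{thm:sharp}
Let $\eps=\eps_T\to0$ with $\ln(1/\eps)=o(T)$.
\begin{enumerate}
\item Under (A1), $\Loss(T,\eps)\ge(\sigma-o(1))\sqrt{2T\ln(1/\eps)}$.
\item Under (A2), $\Loss(T,\eps)\le(\sigma+o(1))\sqrt{2T\ln(T/\eps)}$.
\end{enumerate}
Hence, under both conditions and if $\ln T=o(\ln(1/\eps))$,
\[
\Loss(T,\eps)=(\sigma+o(1))\sqrt{2T\ln(1/\eps)} .
\]
Moreover, under (A1) and if $\sigma>0$, then $\Loss(T,0)\ge\Loss(T,e^{-\kappa T})=\Omega(T)$ for every $\kappa>0$.
\end{theorem}

\begin{example}
Two clients compete for one share, with values uniform on $[0,1]$. Then $\mathrm{Var}\,W=1/18$ and $\|W_{\{1\}}\|^2=\|W_{\{2\}}\|^2=1/45$, so $\sigma^2=1/90$. In the range above, the optimal loss is $(1+o(1))\sqrt{T\ln(1/\eps)/45}$. In Bayesian equilibrium it is polylogarithmic in $T$~\cite{BJ}.
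\end{example}

The constant has the following explanation. Under (A1) a client can signal to her rivals at negligible cost, by slightly perturbing a report. Any nearly efficient, nearly truthful mechanism must therefore insure her, and we show that its promises must on average follow one particular meter. Now suppose the reports drift from $D$ to $(1+\eta h)D$. The evidence that client $j$ is responsible, measured as a log-likelihood ratio, is about $\frac12T\eta^2\|h-\E_jh\|^2$. Until it reaches $\ln(1/\eps)$, the lender must keep its promise to her. The loss is the reserve needed to survive the most costly drift for which nobody can be blamed.

\section{Exact Truthfulness}\label{sec:exact}

Finally, we ask what can be achieved with no error at all. Call a mechanism \emph{exactly truthful} if, after any fixed sequence of reports and for every current type of a client, reporting truthfully from then on maximizes her expected utility against all continuation strategies of the others. Define
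\[
k(\lambda)=\sup_{(f,p)\text{ metered}}\ \inf_r\ \lambda\cdot p(r),\qquad
\mathcal Q=\{w\in\mathbb R^n:\ \lambda\cdot w\le k(\lambda)\text{ for all }\lambda\in\mathbb R^n\}.
\]
In securities lending, call a rule \emph{online} if it chooses each $s_i$ from $\theta_1,\dots,\theta_i$ and its own coins.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item For every $w\in\mathcal Q$ there are exactly truthful mechanisms with $v_i(L^*)=Tw_i+O(\sqrt T)$ for all $i$.
\item If no $\Theta_i$ has an isolated point and $T\ge2$, every exactly truthful mechanism has $(v_i(L^*))_i\in(T-1)\mathcal Q+[0,1]^n$.
\item In securities lending, $w(f)\in\mathcal Q$ for every online rule $f$.
\end{enumerate}
\end{theorem}

Prophet inequalities therefore transfer to exact truthfulness without money. Up to $O(\sqrt T)$, the lender can obtain half of the optimal usage in general~\cite{FGL}, and a $1-1/\sqrt{V+3}$ fraction when $U=1$~\cite{Ala}.

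\begin{remark}[Information]
The proof of Theorem~\ref{thm:main} allows all past types to be public. It does need a client's current type to be unpredictable to her rivals, and we make no claim for persistent or correlated types. Knowledge of $D$ can be reduced to sample access and the numbers $\E\Delta_i,\gamma_i$, with $O(n^2)$ evaluations of $(f,\pi)$ per round; see Appendix~\ref{app:mech}. Our impossibility results concern mechanisms that see only reports. A lender who also observes realized usage, or who keeps reports secret, might do better.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Ala} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.}, 2014.
\bibitem{BK} I. Ball and D. Kattwinkel. Quota mechanisms: Finite-sample optimality and robustness. Preprint, 2023.
\bibitem{BGS} S. Balseiro, H. Gurkan, and P. Sun. Multiagent mechanism design without money. \emph{Oper. Res.}, 2019.
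\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{BJ} M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.
\bibitem{Cso} E. Cs\'oka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.
\bibitem{CLRT} E. Cs\'oka, H. Liu, A. Rodivilov, and A. Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper, 2024.
\bibitem{DKNR} E. Diana, M. Kearns, S. Neel, and A. Roth. Optimal, truthful, and private securities lending. arXiv preprint, 2019.
\bibitem{ET} J. Escobar and J. Toikka. Efficiency in games with Markovian private information. \emph{Econometrica}, 2013.
\bibitem{FGL} M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.
\bibitem{Fre} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
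\bibitem{FL} D. Fudenberg and D. Levine. Efficiency and observability with long-run and short-run players. \emph{J. Econ. Theory}, 1994.
\bibitem{GBI} A. Gorokh, S. Banerjee, and K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. \emph{Math. Oper. Res.}, 2021.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{HK} Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. \emph{FOCS}, 2012.
\bibitem{JS} M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 2007.
\bibitem{LOFBT} D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and \'E. Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067, 2026.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
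\bibitem{Mil} D. Miller. Robust collusion with private information. \emph{Rev. Econ. Stud.}, 2012.
\bibitem{MPTZ} V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Non-clairvoyant dynamic mechanism design. \emph{Econometrica}, 2020.
\bibitem{NST} K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. \emph{ITCS}, 2012.
\bibitem{Roc} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econ.}, 1987.
\end{thebibliography}

\appendix
\section{Preliminaries}

The \emph{past} of round $t$ consists of the seed and all types, reports, outcomes and coins of earlier rounds. Given the past, $\theta_{it}$ has law $D_i$ and is independent of the other clients' reports in round $t$. We use this fact throughout.

\begin{fact}[\cite{Hoe,Fre}]\label{fact:conc}
Let $Z_0=0,Z_1,\dots,Z_m$ be a martingale and $x>0$.
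\begin{enumerate}
\item If each increment conditionally lies in an interval of length $\ell$, then $\Pr[\max_t|Z_t|>x]\le2\exp(-2x^2/(m\ell^2))$.
\item If the increments are bounded by $M$ in absolute value and their conditional variances always sum to at most $v$, then $\Pr[\max_tZ_t>x]\le\exp(-x^2/(2(v+Mx)))$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Roc}]\label{fact:rochet}
With finite type sets, $f$ is implementable with money if and only if
$\sum_{l=1}^q(z_l-z_{l+1})\cdot f(z_{l+1},r_{-i})\le0$ for all $i$, $r_{-i}$ and distinct $z_1,\dots,z_q\in\Theta_i$, where $z_{q+1}=z_1$.
\end{fact}

\section{Proofs from Section~\ref{sec:mech}}\label{app:mech}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:meter}}]
Let $\pi$ satisfy \eqref{eq:ic}. For $z\in\Theta_i$ put
\begin{equation}\label{eq:sample}
p_i(r;z)=\pi_i(r)-\pi_i(z,r_{-i})+z\cdot f(z,r_{-i}).
\end{equation}
By \eqref{eq:ic} for type $z$, this is at least $z\cdot f(r)\ge0$. By \eqref{eq:ic} for type $r_i$, we have $\pi_i(r)-\pi_i(z,r_{-i})\le1$, so it is at most $2$. Let $p_i(r)=\E_{z\sim D_i}p_i(r;z)$. This differs from $\pi_i$ by a function of $r_{-i}$, namely the expected net utility of a truthful client under $\pi$. So $p$ is a meter. If $\pi$ was already a meter then $p=\pi$, so every meter lies in $[0,2]$. Finally, $\E u_i=0$ gives $\E p_i=w_i(f)$.
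\end{proof}

Let $I_t$ be the active set at the start of round $t$ of \Audit, and put
\[
X_{it}=\theta_{it}\cdot f^{I_t}(r_t)-p_i^{I_t}(r_t).
\]

\begin{lemma}[Audit]\label{lem:audit}
The following hold for all strategies, even if clients are also suspended for other reasons between rounds.
\begin{enumerate}
\item[(a)] On every path, $|Z_{j,g}|\le B+2$, and at the end $\sum_tg^{I_t}(r_t)=m\E g+\sum_jZ_{j,g}$.
\item[(b)] If $j$ is truthful from round $t$ on then, given the past of round $t$, each of her scores ever moves by more than $x$ from its current value with probability at most $2e^{-x^2/(2m)}$.
\item[(c)] $X_{it}\ge-2$ and $\E[X_{it}\mid\text{past}]\le0$. The latter is an equality if $i$ is active and truthful in round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_j\delta_jg=g-\E g$, $|\delta_jg|\le2$ and $\E_j\delta_jg=0$. The last identity gives $(\delta_jg)^I=0$ for $j\notin I$, so a client's scores freeze when she is suspended. This proves (a).

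If $j$ is active and truthful then, given the past and the others' current reports, her increment has mean zero and lies in an interval of length $2$. Fact~\ref{fact:conc} gives (b).

For (c), the first bound follows from Lemma~\ref{lem:meter}. Let $x$ be $r_t$ with the suspended clients' reports replaced by fresh draws. By \eqref{eq:ic}, $\theta_{it}\cdot f(x)-p_i(x)\le u_i(\theta_{it},x_{-i})$, with equality if $x_i=\theta_{it}$. Given the past, $x_{-i}$ is independent of $\theta_{it}$, so the right side has mean zero.
\end{proof}

\begin{lemma}[Settlement]\label{lem:settle}
Let $\bar v_j=\frac1n\sum_i\E[\theta_j(o_i)+\theta_j(o_i')]$. Given the past of any pair of rounds in \Settle, client $j$'s expected utility from the pair is at most $\bar v_j+y_j/N$, with equality if she is truthful. For each current type, truthful reporting maximizes her expected utility from the pair.
\end{lemma}

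\begin{proof}
Suppose $i$ is picked. Unless $j=i$ and her report is used, the order is independent of $j$'s two types, and she gets $\E[\theta_j(o_i)+\theta_j(o_i')]$. Suppose her report is used, and let $\chi=1$ or $-1$ according to whether $o_j$ or $o_j'$ comes first. With current type $z$ she expects
\[
\tfrac12\big(z(o_j)+z(o_j')\big)+\tfrac12\E[\theta_j(o_j)+\theta_j(o_j')]+\tfrac{\chi}{2}\big(\Delta_j(z)-\E\Delta_j\big).
\]
The truthful report maximizes the last term for every $z$, and gives it mean $\gamma_j$. Her report is used with probability $y_j/(\gamma_jN)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:audit}(a), $0\le y_i\le2n(B+2)\le\gamma N/n$, so \Settle{} is well defined. Also, on every path,
\[
\sum_{t\le m}p_i^{I_t}(r_t)+y_i=mw_i(f)+n(B+2).
\]
Let $G_i=mw_i(f)+n(B+2)+N\bar v_i$. Lemma~\ref{lem:settle} gives
\begin{equation}\label{eq:key}
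v_i(L)\le G_i+\E\sum_{t\le m}X_{it},\quad\text{with equality if $i$ is truthful during \Settle.}
\end{equation}
By Lemma~\ref{lem:audit}(c), $v_i(L)\le G_i$. If $i$ is truthful, Lemma~\ref{lem:audit}(b) shows that one of her $n$ scores ever leaves $[-B_0,B_0]$ with probability at most $2ne^{-B_0^2/(2T)}=\eps/(2T)$. This bounds the probability that she is suspended, so $\E\sum_tX_{it}\ge-2T\cdot\eps/(2T)=-\eps$. If everyone is truthful, someone is suspended with probability at most $n\eps/(2T)\le\eps$.
\end{proof}

\paragraph{Using samples.}
After the reports of each round, draw fresh independent profiles $\tilde\theta,z\sim D$. Put $x=(r_I,\tilde\theta_{-I})$ and draw the outcome from $f(x)$. In the notation of \eqref{eq:sample}, increase $Z_{j,p_i}$ by
\[
p_i(x_{\le j},\tilde\theta_{>j};z_i)-p_i(x_{<j},\tilde\theta_{\ge j};z_i).
\]
This increment lies in $[-2,2]$, vanishes if $j$ is suspended, and has conditional mean zero if $j$ is truthful. Its sum over $j$ has mean $p_i^I(r)-w_i(f)$ given the past and the reports. Hence \eqref{eq:key} still holds, and so does Theorem~\ref{thm:main}, with $B_0$ doubled.

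\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
If $f$ is implementable with money, apply Theorem~\ref{thm:main} with $\eps=1/T$. If it is not, take a cycle whose sum in Fact~\ref{fact:rochet} is some $\xi>0$, and let $\mu=\min_lD_i(z_l)$. Let the others report a \emph{script} of independent draws from $D_{-i}$, read from the shared seed. When the script shows $r_{-i}$ and client $i$ has type $z_l$, she reports $z_{l+1}$ with probability $\mu/D_i(z_l)$. Otherwise she is truthful.

With or without this deviation, the report profiles are independent with law $D$. So reports and outcomes have the same joint law as under truthful play, and her gain is $\sum_t\E[(\theta_{it}-r_{it})(a_t)]$. Given $r_t$, her type $\theta_{it}$ is independent of $a_t$. In mechanisms that approximate $f$, the gain is therefore $T\mu D_{-i}(r_{-i})\xi+o(T)$, and they are not $o(T)$-truthful.
\end{proof}

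\begin{proof}[\textbf{Proof of Theorem~\ref{thm:undom}}]
We use the exponential mechanism with payments~\cite{HK}. Let $\Phi(r)=\ln\sum_ae^{\sum_jr_j(a)}$, let $f_0(r)(a)=e^{\sum_jr_j(a)-\Phi(r)}$, and charge $r_i\cdot f_0(r)-\Phi(r)$. The net utility of type $\theta_i$ is $\Phi(r)+(\theta_i-r_i)\cdot f_0(r)$. Since $f_0$ is the gradient of $\Phi$ in $r_i$, and $\Phi$ is strictly convex in nonconstant directions, this is less than $\Phi(\theta_i,r_{-i})$ whenever $r_i\ne\theta_i$. By finiteness, every lie costs at least some $\xi>0$.

Mix $f$ and $f_0$, and their payments, with weights $1-1/T$ and $1/T$. Under the meter of the mixture, every lie costs at least $\xi/T$. Run the Metered Mechanism for the mixture with $\eps=\min\{\beta,\xi/(2T)\}$. (If $T\le2N$ there is nothing to prove.)

Fix $L_i$. Let $\nu$ be the first round of \Audit{} in which $L_i$ lies although all of $i$'s scores have so far stayed in $[-B_0,B_0]$. The scores are functions of the public reports, so she can recognize $\nu$. Let $L_i'$ follow $L_i$ before $\nu$ and be truthful from $\nu$ on. If there is no such round, the two strategies produce the same play.

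Fix $L_{-i}$, and condition on a past of round $t$ and a type $\theta_{it}$ for which $\nu=t$. We compare the two strategies by the conditional form of \eqref{eq:key}. The terms before $t$ agree. She is active in round $t$, so $X_{it}$ is larger under $L_i'$ by at least $\xi/T$. Under $L_i$ the later terms have total mean at most $0$. Under $L_i'$ her scores are at most $B_0+2$ in absolute value after round $t$, so suspension requires a further move of more than $B_0$. As in Theorem~\ref{thm:main}, the later terms have total mean at least $-\eps$. Hence
\[
v_i(L_i',L_{-i})-v_i(L_i,L_{-i})\ge\frac{\xi}{2T}\Pr[\nu\text{ exists}]\qquad\text{for every }L_{-i}.
\]
If $L_i$ is not weakly dominated, this probability is zero for every $L_{-i}$. So play under an undominated profile almost surely agrees with truthful play during \Audit, until some score leaves $[-B_0,B_0]$. That happens with probability at most $n\eps/(2T)\le\beta$.
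\end{proof}

\section{Proofs from Section~\ref{sec:sharp}}

For an efficient rule $f^*$, define
\[
p_i^*(r)=r_i\cdot f^*(r)-W(r)+\E_iW(r),\qquad b_S=(|S|-1)W_S,\qquad b=\sum_{|S|\ge2}b_S .
\]
These are Groves payments with net utilities $W-\E_iW$, so $p^*$ is a meter. Since $W-\E_iW=\sum_{S\ni i}W_S$,
\begin{equation}\label{eq:budget}
\sum_ip_i^*=W-\sum_i(W-\E_iW)=\OPT-b .
\end{equation}

\begin{lemma}[Two Descriptions of $\sigma$]\label{lem:dual}
\begin{enumerate}
\item[(a)] For each $\delta>0$ there are bounded $d_1,\dots,d_n$ with $\sum_jd_j=b$ and $\E_jd_j=0$ everywhere, and $\sum_j\|d_j\|\le\sigma+\delta$.
\item[(b)] There is a bounded $h$ with $\E h=0$, $\E[hb]=\sigma$, and $\|h-\E_jh\|\le1$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c(S)=\sum_{i\in S}c_i$, and let $F(c)=\sum_{|S|\ge2}\|b_S\|^2/c(S)$ be the sum in \eqref{eq:sigma}. For (a), take $d_j=\sum_{S\ni j}c_jb_S/c(S)$. By Cauchy--Schwarz, $(\sum_j\|d_j\|)^2\le\sum_j\|d_j\|^2/c_j=F(c)$. Choose $c$ nearly optimal.

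For (b), maximize $\sum_S\|b_S\|x_S$ subject to $\sum_{S\ni j}x_S^2\le1$ for all $j$, where $S$ ranges over the sets with $|S|\ge2$ and $\|b_S\|>0$. Slater's condition holds, so the maximum equals the dual value
\[
\inf_{\mu\in(0,\infty)^n}\Big(\sum_j\mu_j+\sum_S\frac{\|b_S\|^2}{4\mu(S)}\Big)=\inf_c\inf_{s>0}\Big(s+\frac{F(c)}{4s}\Big)=\sigma .
\]
Take $h=\sum_Sx_Sb_S/\|b_S\|$ for a maximizer $x$.
\end{proof}

\subsection{The Lower Bound}

We first extract approximate meters from an arbitrary mechanism. For a report sequence $H=(r_1,\dots,r_{t-1})$, let $f_H(r)$ be the law of the round-$t$ outcome when the mechanism is fed $H$ and then $r$. Let $C_i(H)$ be client $i$'s expected utility from round $t$ on when the mechanism is fed $H$ and everyone is then truthful. It is $0$ if $H$ has length $T$. Define
\begin{equation}\label{eq:stage}
p_{H,i}(r)=C_i(H)-C_i(H,r),\qquad u_{H,i}(r)=r_i\cdot f_H(r)-p_{H,i}(r).
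\end{equation}
Then $\E u_{H,i}=0$. All strategies used below ignore the outcomes, so their utilities can be computed from the maps $f_H$ even if the mechanism has hidden coins.

For any rule $f$ and integrable $p$, with $u_i(r)=r_i\cdot f(r)-p_i(r)$, put
\[
\omega_i(z,r)=\big[z\cdot f(r)-p_i(r)-u_i(z,r_{-i})\big]_+,\qquad
\df_i(f,p)=\E_{z\sim D_i,\,r\sim D}\,\omega_i(z,r)+\E|\E_iu_i| .
\]
The \emph{defect} $\df_i$ is convex in $(f,p)$ and vanishes on metered rules.

\begin{lemma}[Threats Force Meters]\label{lem:defect}
Let the mechanism be $\eps$-truthful, $D_i$ atomless, and $2\le t\le T$. Let $H$ consist of independent profiles $r_1\sim D$ and $r_2,\dots,r_{t-1}\sim D_i\times P_{-i}$, for any law $P_{-i}$. Then $\E_H\,\df_i(f_H,p_H)\le5\eps$.
\end{lemma}

\begin{proof}
Let the shared seed contain a script of independent reports for the others. Its law is $P_{-i}$ in rounds $2,\dots,t-1$ and $D_{-i}$ in all other rounds.

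Suppose first that the others follow the script. Client $i$ is truthful except in round $t$. There she has type $z$, draws $r_i\sim D_i$, and reports it if $\omega_i(z,r)>0$ for the pair $(f_H,p_H)$. Her gain is the expectation of $\omega_i$, which is therefore at most $\eps$.

For the second term, write $\phi_H=\E_iu_{H,i}$, a function of $r_{-i}$ with mean zero. If the others report $r_{-i}$ in round $t$ and then resume the script, a truthful $i$ expects $C_i(H)+\phi_H(r_{-i})$ from round $t$ on. Let $\phi,\phi'$ be the values of $\phi_H$ at two independent draws from $D_{-i}$. By Jensen's inequality,
\[
\Gamma:=\E\max(\phi,\phi')=\tfrac12\E|\phi-\phi'|\ge\tfrac12\E|\phi| .
\]
Partition $\Theta_i$ into finitely many cells of sup-norm diameter at most $\delta$. Split each cell into two parts of equal mass, labeled $0$ and $1$. Add a fair bit $\chi$ to the seed. The others follow the script with one exception. If the label of $r_{i1}$ is $\chi$, then in round $t$ they make a second draw from $D_{-i}$ and report whichever of the two has the larger $\phi_H$.

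If $i$ is truthful, this event has probability $1/2$ and is independent of $H$. She gets $v_0+\Gamma/2$, where $v_0$ is her truthful utility against the unmodified script. Suppose instead that in round $1$ she reports a draw from $D_i$ conditioned on part $\chi$ of the cell containing her type, and is truthful afterwards. Her first report still has law $D_i$, so the law of $H$ is unchanged. That report is within $\delta$ of her type, and the event now always occurs. She gets at least $v_0+\Gamma-\delta$. Hence $\Gamma\le2(\eps+\delta)$. Letting $\delta\to0$ gives $\E|\phi|\le4\eps$.
\end{proof}

The next lemma is a stable form of the uniqueness of Groves payments.

\begin{lemma}[Stability]\label{lem:stable}
Consider a sequence of pairs $(f,p)$ along which $\df_i(f,p)\to0$ for every $i$.
\begin{enumerate}
\item[(a)] $\E(|u_i|-1)_+\to0$. In particular $\E|p_i|=O(1)$.
\item[(b)] If (A1) holds and $\SW(f)\to\OPT$, then $\sum_ip_i\to\OPT-b$ in $L^1(D)$.
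\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and suppress the argument $r_{-i}$. For $x,z\in\Theta_i$, the definition of $\omega_i$ gives
\begin{equation}\label{eq:subu}
u_i(z)\ge u_i(x)+(z-x)\cdot f(x)-\omega_i(z,x).
\end{equation}
Hence $|u_i(x)-u_i(z)|\le1+\omega_i(z,x)+\omega_i(x,z)$. Averaging over $z$, and then over everything else, gives $\E(|u_i|-1)_+\le2\,\df_i(f,p)$. This proves (a).

For (b), let $\zeta(r)=W(r)-\sum_jr_j\cdot f(r)\ge0$, so that $\E\zeta\to0$. The lottery $f(x)$ is available at type $z$, so
\begin{equation}\label{eq:subW}
W(z)\ge W(x)+(z-x)\cdot f(x)-\zeta(x).
\end{equation}
It suffices to prove convergence along a subsequence of any given subsequence. We may therefore assume that $\omega_i\to0$ and $\zeta\to0$ almost everywhere. Put $\psi=u_i-W$. Apply \eqref{eq:subu} and \eqref{eq:subW} in both directions. For almost every $r_{-i}$ and almost every $(x,z)$, both $u_i(z)-u_i(x)$ and $W(z)-W(x)$ lie between $(z-x)\cdot f(x)-o(1)$ and $(z-x)\cdot f(z)+o(1)$. Thus
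\begin{equation}\label{eq:psi}
|\psi(z)-\psi(x)|\le(z-x)\cdot(f(z)-f(x))+o(1).
\end{equation}
For integers $0\le l\le q$, let $x_l=x+\frac lq(z-x)\in\Theta_i$. Each map $(x,z)\mapsto(x_{l-1},x_l)$ is affine and invertible. By (A1), $D_i$ has the same null sets as Lebesgue measure on $\Theta_i$. So for almost every $(x,z)$, \eqref{eq:psi} holds for all the pairs $(x_{l-1},x_l)$ and all $q$. Summing over $l$, the right sides telescope:
\[
|\psi(z)-\psi(x)|\le\tfrac1q(z-x)\cdot(f(z)-f(x))+o(1)\le\tfrac2q+o(1).
\]
As $q$ is arbitrary, $\psi(z)-\psi(x)\to0$ almost everywhere. By (a) these functions are uniformly integrable, so the convergence also holds in $L^1$. Averaging over $z$ gives $\psi-\E_i\psi\to0$ in $L^1$. Since $\E_iu_i\to0$ in $L^1$, we get $u_i\to W-\E_iW$. Finally $\sum_ip_i=W-\zeta-\sum_iu_i$, and \eqref{eq:budget} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}, lower bounds}]
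Let $K=\ln(1/\eps)$, so $K\to\infty$ and $K=o(T)$. Consider $\eps$-truthful mechanisms, along any sequence of horizons, whose losses $\ell$ are $O(\sqrt{TK})$. It suffices to show that $\ell\ge(\rho\sigma-o(1))\sqrt{2TK}$ for each $\rho\in(0,1)$.

\textbf{A drift for which nobody is blamed.}
Take $h$ from Lemma~\ref{lem:dual}. Set $\eta=\rho\sqrt{2K/T}\to0$ and $P=(1+\eta h)D$, a probability law for large $T$. Its marginal $P_{-i}$ has density $1+\eta\E_ih$. Feed the mechanism independent profiles $r_1\sim D$ and $r_2,\dots,r_T\sim P$, and write $H_t=(r_1,\dots,r_{t-1})$. The density of the law of $H_t$ with respect to the law in Lemma~\ref{lem:defect} is
\[
\Lambda_i(H_t)=\prod_{s=2}^{t-1}\frac{1+\eta h(r_s)}{1+\eta\E_ih(r_s)} .
\]
The logarithms of the factors are independent and bounded by $O(\eta)$. By Taylor expansion, each has mean
\[
\tfrac12\eta^2\|h-\E_ih\|^2+O(\eta^3)\le(\rho^2+o(1))K/T .
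\]
Let $\nu$ be the first $t\in\{2,\dots,T\}$ at which $\Lambda_i(H_t)>e^{\rho K}$ for some $i$, or $T+1$ if there is none. Since $\rho^2<\rho$, Fact~\ref{fact:conc} gives $\Pr[\nu\le T]\le 2ne^{-\Omega(K)}=o(1)$.

\textbf{The average rule.}
Let $(f_t,p_t)$ be $(f_{H_t},p_{H_t})$ if $t<\nu$, and $(f^*,p^*)$ otherwise. This pair is determined by $H_t$. Let
\[
(\bar f,\bar p)=\frac1{T-1}\sum_{t=2}^T\E_{H_t}(f_t,p_t).
\]
The priors are atomless by (A1) and $\gamma>0$. Convexity, a change of measure and Lemma~\ref{lem:defect} give
\[
\df_i(\bar f,\bar p)\le5\eps e^{\rho K}=5e^{-(1-\rho)K}\to0 .
\]
Every pair in the average has $\E u_i=0$, so $\E\sum_i\bar p_i=\SW(\bar f)$.

\textbf{Accounting.}
By \eqref{eq:stage}, on every path,
\[
\sum_iC_i(H_2)=\sum_{t=2}^{\nu-1}\sum_ip_{t,i}(r_t)+\sum_iC_i(H_\nu),\qquad \sum_iC_i(H_\nu)\le(T+1-\nu)\OPT .
\]
Since $r_1\sim D$, the left side has mean at least $(T-1)\OPT-\ell$. By \eqref{eq:budget}, $\OPT=\E_P\sum_ip_i^*+\eta\sigma$. Taking expectations,
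\[
(T-1)\OPT-\ell\le(T-1)\,\E_P\sum_i\bar p_i+\eta\sigma T\Pr[\nu\le T].
\]
Writing out the density of $P$, this becomes
\begin{equation}\label{eq:final}
\frac{\ell}{T-1}\ge\OPT-\SW(\bar f)-\eta\,\E\Big[h\sum_i\bar p_i\Big]-o(\eta).
\end{equation}
By Lemma~\ref{lem:stable}(a) the last expectation is bounded. As $\ell=o(T)$, it follows that $\SW(\bar f)\to\OPT$. Lemma~\ref{lem:stable}(b) now gives $\E[h\sum_i\bar p_i]\to-\E[hb]=-\sigma$. Using $\SW(\bar f)\le\OPT$ in \eqref{eq:final}, we get $\ell\ge(\sigma-o(1))\eta T$, which proves part 1.

For the last claim of the theorem, suppose that $e^{-\kappa T}$-truthful mechanisms have loss $\ell=o(T)$ along some sequence of horizons. Choose $K\to\infty$ with $K=o(T)$ and $\ell=o(\sqrt{TK})$. The mechanisms are eventually $e^{-K}$-truthful, which contradicts part 1 when $\sigma>0$.
\end{proof}

\subsection{The Upper Bound}

Let $f^*$ be as in (A2), let $w^*=w(f^*)$, and let $\mathcal F=\{w(f):f\text{ implementable with money}\}$. This set is convex. The next lemma says that, to first order, utility can be moved between clients at no cost.

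\begin{lemma}\label{lem:cone}
Assume (A2), and let $\mathcal K$ be a bounded polytope inside $\{x:\sum_ix_i<0\}$. For all small $s>0$, every point of $w^*+s\mathcal K$ equals $w(f)$ for a mixture $f$ of a fixed finite list of rules implementable with money.
\end{lemma}

\begin{proof}
The vector $\one$ is an outward normal of $\mathcal F$ at $w^*$. Suppose $\lambda$ is a normal that is not a multiple of $\one$. For small $s>0$, $\lambda'=\one+s\lambda$ is a positive nonconstant normal. The rule maximizing $\lambda'$-weighted welfare is implementable with money, so $f^*$ maximizes that welfare almost surely, contrary to (A2).

Suppose $-\one$ is a normal. Then every constant rule has welfare $\OPT$, so $\sum_j(\theta_j(o_1)-\theta_j(o_1'))=0$ almost surely. This is impossible, as the summands are independent and the first is not constant.

So the normal cone is the ray through $\one$. The convex cone generated by $\mathcal F-w^*$ therefore has closure $\{x:\sum_ix_i\le0\}$, and contains the open half-space. Apply this to each vertex of $\mathcal K$, and mix the resulting rules with each other and with $f^*$.
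\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}, upper bound}]
Fix $\delta>0$. Take $d_j$ from Lemma~\ref{lem:dual}, and $M\ge1$ with $|d_j|\le M$ for all $j$. Set $K=\ln((8n+2)T/\eps)=o(T)$ and
\[
B_1=\sqrt{2TK},\quad T_2=\lceil\sqrt{TB_1}\,\rceil,\quad B_2=\sqrt{2T_2K},\quad N=\lceil2n^2(B_2+2)/\gamma\rceil,\quad T_1=T-T_2-2N .
\]
Then $B_1=o(T_2)$, $T_2=o(T)$ and $N=o(B_1)$. We assume that $T$ is large.

\textbf{Phase 1.}
Run \Audit{} on $(f^*,p^*)$ for $T_1$ rounds with threshold $B_1$. Let $\mathcal G$ consist of the $2n$ functions $p_i^*$ and $\E_j(d_j^2)/M^2$. Keep one more score $Z_j'=\sum_td_j^{I_t}(r_t)$ for each client, and also suspend $j$ once $Z'_j>(\|d_j\|+\delta)B_1$. Since $\E_jd_j=0$, this score too freezes upon suspension.

If $j$ is truthful, $Z_j'$ is a martingale. Given the past and the others' current reports, Jensen's inequality bounds the variance of its increment by $(\E_j(d_j^2))^{I_t}(r_t)$. By Lemma~\ref{lem:audit}(a), on every path these bounds sum to at most
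\[
T\|d_j\|^2+M^2n(B_1+2)=T(\|d_j\|^2+o(1)).
\]
By Fact~\ref{fact:conc}, $Z'_j$ crosses its threshold with probability at most
\[
\exp\Big(-\frac{(\|d_j\|+\delta)^2}{\|d_j\|^2+o(1)}\,K\Big)\le e^{-K}.
\]
With Lemma~\ref{lem:audit}(b), a truthful client is suspended with probability at most $(4n+1)e^{-K}$.

Let $e_i=T_1w_i^*-\sum_t(p_i^*)^{I_t}(r_t)$ be the shortfall in client $i$'s reading. On every path $|e_i|\le n(B_1+2)\le2nB_1$. By \eqref{eq:budget},
\[
\sum_ie_i=\sum_jZ_j'\le\sum_j\big((\|d_j\|+\delta)B_1+M\big)\le(\sigma+(n+2)\delta)B_1 .
\]

\textbf{Phase 2.}
Set aside the reserve $R=(\sigma+(n+3)\delta)B_1$, and put $e'=e-(R/n)\one$. Then $e'/B_1$ lies in the fixed polytope
\[
\Big\{x:\ \sum_ix_i\le-\delta,\ \ \|x\|_\infty\le2n+\sigma+(n+3)\delta\Big\}.
\]
Since $B_1/T_2\to0$, Lemmas~\ref{lem:cone} and~\ref{lem:meter} give a metered rule $(f',p')$ with $w(f')=w^*+e'/T_2$. It is a mixture of a fixed finite list, so it can be chosen measurably in $e'$. Reactivate all clients, and run a fresh \Audit{} on $(f',p')$ for $T_2$ rounds, with $\mathcal G=\{p'_1,\dots,p'_n\}$ and threshold $B_2$. A truthful client is suspended with probability at most $2ne^{-K}$. Finally, run \Settle{} with $y_i=n(B_2+2)-\sum_jZ_{j,p'_i}$.

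\textbf{Truthfulness and welfare.}
On every path, client $i$'s readings in the two phases and the amount $y_i$ sum to
\[
(T_1w_i^*-e_i)+(T_2w_i^*+e_i')+n(B_2+2)=(T-2N)w_i^*-R/n+n(B_2+2).
\]
Let $G_i$ be this constant plus $N\bar v_i$. By Lemmas~\ref{lem:audit}(c) and~\ref{lem:settle}, she gets at most $G_i$ under any strategy profile. If she is truthful, she gets at least $G_i-2T(4n+1)e^{-K}=G_i-\eps$. So the mechanism is $\eps$-truthful, and its loss is at most
\[
R+2N\cdot\OPT+n\eps=(\sigma+(n+3)\delta+o(1))\sqrt{2T\ln(T/\eps)} .
\]
As $\delta$ was arbitrary, part 2 follows.
\end{proof}

\section{Proofs from Section~\ref{sec:exact}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
\textbf{Part 1.}
Taking $\lambda$ to be a coordinate vector or its negative shows that $w\in[0,2]^n$. Let $R=\sqrt{(4n+2)T}$ and $N=\lceil2nR/\gamma\rceil$; we may assume $T>2N$. In each of the first $T-2N$ rounds we use a metered rule chosen before the reports, and suspend nobody.

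Let $e\in[-2T,2T]^n$ be the sum of $w-p(r_t)$ over the earlier rounds. Round $e$ to a point $\lambda$ of a fixed finite grid with $\|e-\lambda\|_1\le1/4$. Since $w\in\mathcal Q$, there is a metered rule with $\lambda\cdot(w-p(r))\le1/2$ for all $r$, and we use it. Then $e\cdot(w-p(r))\le1$, so $\|e\|_2^2$ grows by at most $2+4n$. Thus $\|e\|_2\le R$ on every path. Finish with \Settle, using $y_i=R+e_i$.

Client $i$'s readings and $y_i$ always sum to $(T-2N)w_i+R$. Consider any history before \Settle{} and any current type. Her continuation utility is at most a number fixed by the history, plus the expected sum of her remaining net utilities $\theta_{it}\cdot f(r_t)-p_i(r_t)$. Equality holds if she is truthful. The current term is maximized by the truthful report. Each later term has mean at most zero, and exactly zero if she is truthful. So truthfulness is optimal. Within \Settle, it is optimal by Lemma~\ref{lem:settle}. Her truthful utility is $(T-2N)w_i+R+N\bar v_i=Tw_i+O(\sqrt T)$.

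\textbf{Part 2.}
We use the notation of \eqref{eq:stage}. Fix $i$, $H$ and $r_{-i}$, and suppress $r_{-i}$. Let $\overline C(x)$ and $\underline C(x)$ be the supremum and infimum of a truthful $i$'s continuation utility after $(H,(x,r_{-i}))$, over all random scripts of the others. For types $x\ne z$, the others can report $r_{-i}$, then follow a nearly worst script if she reported $x$ and a nearly best one if she reported $z$. Exact truthfulness gives
\begin{equation}\label{eq:range}
x\cdot f_H(x)+\underline C(x)\ge x\cdot f_H(z)+\overline C(z).
\end{equation}
Adding the same inequality with $x$ and $z$ exchanged,
\[
\overline C(x)-\underline C(x)\le(x-z)\cdot(f_H(x)-f_H(z))\le2\|x-z\|_\infty .
\]
Since $x$ is not isolated, $\overline C(x)=\underline C(x)$. So after every nonempty history, all scripts give a truthful $i$ the same continuation utility, namely $C_i$.

Now \eqref{eq:range} says that $(f_H,p_H)$ satisfies \eqref{eq:ic}. For nonempty $H$, the script that reports $r_{-i}$ and then draws from $D_{-i}$ gives her $C_i(H)+\E_iu_{H,i}(r_{-i})$. Hence $\E_iu_{H,i}=0$, and $(f_H,p_H)$ is metered.

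Given $r_1$, $\lambda$ and $\delta>0$, we can therefore choose $r_2,\dots,r_T$ in turn so that $\lambda\cdot p_{H_t}(r_t)\le k(\lambda)+\delta$, where $H_t=(r_1,\dots,r_{t-1})$. These terms sum to $\lambda\cdot C(r_1)$. So $C(r_1)\in(T-1)\mathcal Q$ for every $r_1$. The set $\mathcal Q$ is closed and convex, so the same holds for $\E\, C(r_1)$. The first round adds a vector in $[0,1]^n$.

\textbf{Part 3.}
Fix $\lambda$. For $0\le v\le V$, define $J_{n+1}(v)=0$ and
\[
J_i(v)=\E\max_{0\le s\le v}\big[\lambda_i\theta_i(s)+J_{i+1}(v-s)\big].
\]
By backward induction, each $J_i$ is nondecreasing, and $\lambda\cdot w(f)\le J_1(V)$ for every online rule $f$.

Serve the clients in order. Suppose $v$ shares remain when $i$ is reached. If $\lambda_i>0$, give her an $s$ attaining the maximum for her report, and set $p_i=(J_i(v)-J_{i+1}(v-s))/\lambda_i$. Her net utility is maximized by the truthful report, and then has mean zero. If $\lambda_i\le0$, give her nothing and set $p_i=0$; in this case $J_i=J_{i+1}$. This is a metered rule, and $\lambda\cdot p(r)$ telescopes to $J_1(V)$ for every $r$. Hence $k(\lambda)\ge J_1(V)\ge\lambda\cdot w(f)$.
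\end{proof}

\end{document}
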